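# Trajectory-to-trajectory fluctuations of the least-squares estimators of a diffusion coefficient: how much can the choice of weight gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the weighted least-squares estimates $u$ and $u'$ of a diffusion coefficient, drawn from two independent $d$-dimensional Brownian trajectories, can agree. The weight is an arbitrary non-negative measure on an observation window $[t_0,T]$. For $d\ge2$, every window and every tolerance, we prove that the two estimates disagree at least as often as those obtained with the weight $t^{-2}$ on $[t_0,e^4T]$. Optimising the weight is therefore worth at most a factor $e^4\approx55$ in observation time, and this factor cannot be lowered below $e$. For the mean of any convex loss the same comparison holds in all dimensions, and there $e^4$ is the best constant. The main step is an inequality for the ratio of two independent copies of a weighted sum of gamma variables. It shows that for $d\ge2$ a flatter spectrum always narrows the distribution of $\omega=u/(u+u')$. For $d=1$ this ordering fails, and we construct weights for which the distribution of $\omega$ has at least three peaks.

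## 1. Introduction

In single particle tracking, a diffusion coefficient is often assigned to each recorded trajectory separately, and the values so obtained can be widely scattered [1]. Part of the scatter may reflect differences between the particles or their environments. Another part is produced by the fitting procedure, and is present even for identical Brownian particles. It is natural to ask how small this second part can be made.

Let $\mathbf B_t$ be a $d$-dimensional Brownian motion started at the origin, with diffusion coefficient $D$. A weighted least-squares fit of $\mathbf B_t^2$ to the line $2dD_ft$ gives the dimensionless estimator

$$u=\frac{D_f}{D}=\frac{\int \mathbf B_t^2\,m(dt)}{2dD\int t\,m(dt)}.\tag{1.1}$$

Here the *weight* $m$ is a non-negative measure on $(0,\infty)$ with $0<\int t\,m(dt)<\infty$. Atoms of $m$ correspond to observations at discrete times. Let $u'$ be the estimate from a second, independent trajectory. Following Ref. [2], one measures reproducibility by the density $P(\omega)$ of $\omega=u/(u+u')$. Equivalently, one uses the probability of disagreement at a tolerance $0<r<1$,

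$$\Delta(r)=\mathbb P\left\{\frac{\min(u,u')}{\max(u,u')}<r\right\}=\mathbb P\left\{|2\omega-1|>\frac{1-r}{1+r}\right\}.\tag{1.2}$$

As a first example, take the end-to-end estimator, for which $m$ is a single atom. Then $\omega$ has the beta distribution with parameters $(d/2,d/2)$. In the plane it is uniform, so that two estimates differ by more than a factor two with probability $2/3$.

Boyer, Dean, Mejía-Monasterio and Oshanin [3, 4] studied the weights $(t_0+t)^{-\alpha}dt$ on $[0,T]$. They showed that only for $\alpha=2$ does the variance vanish as $\epsilon=t_0/T\to0$. They also minimised the variance over all weights on a given set of times. For dense sampling of $[t_0,T]$ the minimum is $4/[d(2+\ln(1/\epsilon))]$. Reference [3] further gives $P(\omega)$ for power-law weights, as a series for $d=2$ and by simulation for $d=3$, and observes that it narrows as $\alpha\to2$. Estimators based on increments converge faster [5], but they lie outside the class (1.1).

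The variance does not determine $\Delta(r)$, so a weight designed for a particular tolerance could conceivably do much better than $t^{-2}$. Our goal is to bound this gain. Let $u^*$ and $\Delta^*$ refer to the weight $t^{-2}dt$ on $[t_0,e^4T]$. We prove that every non-negative weight on $[t_0,T]$ satisfies

$$\Delta(r)\ge\Delta^*(r)\qquad\text{for all }0<r<1,\quad d\ge2,\tag{1.3}$$

$$\mathbb E\,\Psi(u)\ge\mathbb E\,\Psi(u^*)\qquad\text{for all convex }\Psi,\quad d\ge1.\tag{1.4}$$

Both bounds hold at every resolution $\epsilon$, with no error term. The factor $e^4$ is optimal in (1.4). In (1.3) the optimal factor lies between $e$ and $e^4$.

The paper is organised as follows. Section 2 associates a spectrum with each weight. In Section 3 we represent $P(\omega)$ through a mixture of Gaussians. Section 4 shows that for $d\ge2$ a flatter spectrum gives a smaller $\Delta(r)$, which in particular proves the narrowing observed in Ref. [3]. In Section 5 we show that the spectrum of $u^*$ is flatter than that of any weight on $[t_0,T]$, and deduce (1.3) and (1.4). Section 6 treats the shape of $P(\omega)$ and gives the one-dimensional counterexamples. We conclude in Section 7.

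## 2. Basic notations and definitions

In the logarithmic time $\tau=\ln t$, the components of $\mathbf B_t/\sqrt{2Dt}$ are independent stationary Gaussian processes with covariance

$$C(\tau,\sigma)=e^{-|\tau-\sigma|/2}.$$

Let $w$ be the image under $t\mapsto\ln t$ of the probability measure proportional to $t\,m(dt)$. The weight $t^{-2}dt$ corresponds to a uniform $w$.

The *spectrum* of the weight is the sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ of eigenvalues of the kernel $C$ on $L^2(w)$. The Karhunen–Loève expansion gives

$$u=\frac1d\sum_i\lambda_i\chi_i,\qquad\sum_i\lambda_i=1,\tag{2.1}$$

where the $\chi_i$ are independent chi-squared variables with $d$ degrees of freedom. We put $p_n=\sum_i\lambda_i^n$, so that ${\rm Var}(u)=2p_2/d$.

We use (2.1) to define $u$ and $\Delta=\Delta_\lambda$ for any non-negative sequence of unit sum. A sequence with $N$ non-zero terms is a limit of spectra of weights with $N$ atoms. Indeed, give $w$ the masses $\lambda_1,\dots,\lambda_N$ and let the distances between its atoms tend to infinity.

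We say that $\tilde\lambda$ is *flatter* than $\lambda$, and write $\lambda\succ\tilde\lambda$, if

$$\lambda_1+\dots+\lambda_n\ge\tilde\lambda_1+\dots+\tilde\lambda_n\qquad\text{for all }n.$$

This is the order of majorisation. For finite sequences, $\lambda\succ\tilde\lambda$ holds exactly when $\tilde\lambda$ can be reached from $\lambda$ by finitely many *transfers* [6]. A transfer moves two entries towards each other and keeps their sum fixed.

Throughout, $x_+=\max(x,0)$, and $G$ is a standard Gaussian variable independent of all the others.

## 3. The distribution $P(\omega)$ for an arbitrary weight

Let $X$ and $Y$ be independent gamma variables of shape $\beta$ and unit scale. Then

$$X-rY\overset{\rm law}{=}(1-r)X+\sqrt{2rX}\,G,\tag{3.1}$$

because both sides have the characteristic function $[(1-i\xi)(1+ir\xi)]^{-\beta}$. This is the familiar representation of the variance-gamma law [7].

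We apply it to each term of (2.1), with $\beta=d/2$. Put

$$U=\sum_i\lambda_i\chi_i,\qquad V=\sum_i\lambda_i^2\chi_i,\qquad R=\frac{U^2}{V}.$$

Then $d\,(u-ru')$ has the law of $(1-r)U+2\sqrt{rV}\,G$. Since $\Delta(r)=2\,\mathbb P\{u<ru'\}$, we find

$$\Delta(r)=\mathbb P\left\{|G|>\frac{1-r}{2\sqrt r}\sqrt R\right\}.\tag{3.2}$$

In other words, the symmetric variable $(u-u')/(2\sqrt{uu'})$ has the law of $G/\sqrt R$. For equal eigenvalues this is Cacoullos' relation between the $F$ and Student distributions [8]. A change of variables gives, for any weight and any $d$,

$$P(\omega)=\sqrt{\frac2\pi}\,(1+z^2)^{3/2}\,\mathbb E\left\{\sqrt R\,e^{-Rz^2/2}\right\},\qquad z=\frac{2\omega-1}{2\sqrt{\omega(1-\omega)}}.\tag{3.3}$$

In particular $P(1/2)=\sqrt{2/\pi}\;\mathbb E\sqrt R$. The density is continuous on $(0,1)$ whenever this number is finite.

The variable $R$ acts as a random number of degrees of freedom. Since $V\le\lambda_1U$, we have

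$$R\ge U/\lambda_1\ge\chi_1.\tag{3.4}$$

If at most $N$ eigenvalues are non-zero, the Cauchy–Schwarz inequality gives

$$R\le\chi_1+\dots+\chi_N,\tag{3.5}$$

with equality for $N$ equal eigenvalues. Inserting these bounds into (3.2), we obtain a first result.

**Theorem 1.** *Let $d\ge1$ and $0<r<1$. Among all non-negative weights, the end-to-end estimator has the largest $\Delta(r)$. Among those carried by $N$ freely chosen times, the infimum of $\Delta(r)$ is its value for the beta distribution with parameters $(Nd/2,Nd/2)$.*

The infimum is approached by letting the ratios of successive times diverge, which requires an unlimited window. For a given window we need a finer comparison.

## 4. Ordering of the distributions $P(\omega)$ for $d\ge2$

The effect of majorisation on weighted sums of independent variables has a long history. Proschan [9] proved that flatter coefficients make the sum more peaked when the terms have a common *symmetric* log-concave density. For sums of gamma variables, the distribution function is monotone under majorisation in certain ranges of its argument, in opposite directions in the two tails [10, 11]. Yu [12] proved that the two distribution functions cross only once when the shape is at least one, and that this can fail for smaller shapes.

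These results do not give the comparison needed here. The terms $X-rY$ are not symmetric, and in the event $\{u<ru'\}$ the threshold is random and changes with the spectrum. We use the fact that, by (3.1), the asymmetry of all the terms has the same direction.

### 4.1. Two modes with exponential amplitudes

Fix $0<r<1$. Let $X_1,X_2,Y_1,Y_2$ be independent exponential variables of unit mean, and put

$$W_\delta=(1+\delta)(X_1-rY_1)+(1-\delta)(X_2-rY_2).$$

We shall prove that, for any independent Gaussian variable $Z$ with non-negative mean and possibly zero variance,

$$\mathbb P\{W_\delta+Z\le0\}\ \text{ is non-decreasing in }\delta\in[0,1].\tag{4.1}$$

Let $S=X_1+X_2+Y_1+Y_2$. The vector $(X_1,X_2,Y_1,Y_2)/S$ is uniform on the simplex and independent of $S$. Given $S$, the variable $Z/S$ is Gaussian with non-negative mean. It is therefore enough to prove (4.1) with $\theta=W_\delta/S$ in place of $W_\delta$.

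If $Z$ has the density $\rho$, then $\rho(x)-\rho(-|x|)$ is non-negative and vanishes for $x<0$. Moreover, $\rho(-|x|)$ is even and decreasing in $|x|$. Hence the law of $Z$ is a mixture of point masses at $x\ge0$ and of uniform laws on intervals $[-x,x]$. Since $\mathbb E\theta=(1-r)/2$, we also have

$$\int_{-x}^x\mathbb P\{\theta\le y\}\,dy=x-\frac{1-r}2+\mathbb E(\theta-x)_+-\mathbb E(-\theta-x)_+.$$

So (4.1) follows once we show that

$$J_1=\mathbb P\{\theta\le-x\}\qquad\text{and}\qquad J_2=\mathbb E(\theta-x)_+-\mathbb E(-\theta-x)_+$$

are non-decreasing in $\delta$. By continuity we may take $x>0$ and $0<\delta<1$.

We compute both quantities by the Hermite–Genocchi formula [13]. For $(s_1,\dots,s_4)$ uniform on the simplex, distinct numbers $c_i$ and $F\in C^3$, it reads

$$\mathbb E\,F'''\Big(\sum_ic_is_i\Big)=6\sum_i\frac{F(c_i)}{\prod_{j\ne i}(c_i-c_j)}.$$

For a function $f$ on $[0,2]$ write

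$$[f](\delta)=\frac{f(1+\delta)-f(1-\delta)}{8(1-r^2)\,\delta},$$

and put $b=2r/(1-r)$, so that $r(b+2)=b$. The choice $F(c)=(c-x)_+^4/24$ gives $\mathbb E(\pm\theta-x)_+=[f_\pm](\delta)$, where

$$f_+(y)=\frac{(y-x)_+^4}{y(b+y)},\qquad f_-(y)=\frac{(ry-x)_+^4}{ry(b+2-y)}.\tag{4.2}$$

Both functions are $C^3$ and vanish near $y=0$. Where it is non-zero, each is a quadratic polynomial plus two simple poles. Only the poles contribute to the third derivative, and we find

$$f_+'''(y)=\frac6b\left[\frac{(b+x)^4}{(b+y)^4}-\frac{x^4}{y^4}\right]\mathbf 1_{y>x},\qquad
f_-'''(y)=\frac6b\left[\frac{(b-x)^4}{(b+2-y)^4}-\frac{x^4}{y^4}\right]\mathbf 1_{ry>x}.\tag{4.3}$$

The first bracket is positive exactly when $y>x$. Further, for any $f$ with an absolutely continuous second derivative, integration by parts gives

$$16(1-r^2)\,\delta^2\,\frac{d[f]}{d\delta}=\int_0^\delta(\delta^2-t^2)\,\big\{f'''(1+t)+f'''(1-t)\big\}\,dt.\tag{4.4}$$

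Consider first $J_1=[-\partial_xf_-]$. The function $-\partial_xf_-$ vanishes for $ry\le x$ and has an absolutely continuous second derivative. For $ry>x$ we have $x<2r<b$, and its third derivative equals

$$\frac{24}b\left[\frac{(b-x)^3}{(b+2-y)^4}+\frac{x^3}{y^4}\right]>0.$$

By (4.4), $J_1$ is non-decreasing.

Consider next $J_2=[f]$ with $f=f_+-f_-$. Here the integrand of (4.4) can be negative. Put $p=1+t$, $q=1-t$ and

$$h(t)=\frac b6\,\{f'''(p)+f'''(q)\}.$$

There are three cases.

- If $x\ge rp$, only $f_+$ contributes, and $h(t)\ge0$.
- If $x<rq$, the terms $x^4/p^4$ and $x^4/q^4$ cancel, and
$$h(t)=\big[(b+x)^4-(b-x)^4\big]\big[(b+p)^{-4}+(b+q)^{-4}\big]\ge0.$$
- If $rq\le x<rp$, then
$$(b+q)^4\,h(t)=(b+x)^4\Big(\frac{b+q}{b+p}\Big)^4+\Big[(b+x)^4-x^4\Big(1+\frac bq\Big)^4\Big]_+-(b-x)^4,$$
and the right-hand side decreases with $t$.

Apart from an endpoint, the third case occupies the interval $|1-x/r|<t<1$, which may be empty. Hence $h$ changes sign at most once on $(0,1)$, from positive to negative.

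Let $H(\delta)$ be the right-hand side of (4.4). Its derivative is a positive multiple of $\delta\int_0^\delta h$, so it too changes sign at most once, in the same direction. As $H(0)=0$, we have $H\ge0$ on $[0,1]$ provided that $H(1)\ge0$.

Since $f$ vanishes near zero, $H(1)=2[f'(2)-f(2)]$. Equation (4.2) then gives

$$H(1)=\frac{1-r}4\left\{(2-x)_+^3\big[4x+r(2-x)\big]-\Big(2-\frac xr\Big)_+^3\Big[4rx+r\Big(2-\frac xr\Big)\Big]\right\}.$$

This is non-negative, because $2-x/r<2-x$ and $rx<x$. Thus $J_2$ is non-decreasing, and (4.1) is proved.

### 4.2. Arbitrary spectra and arbitrary $d\ge2$

Let now $X_i,Y_i$ be independent gamma variables of shape $\beta=d/2\ge1$. We examine the effect of one transfer on

$$\tfrac12\Delta_\lambda(r)=\mathbb P\Big\{\sum_i\lambda_i(X_i-rY_i)\le0\Big\}.$$

This probability is unchanged when $\lambda$ is rescaled, so we may write the two entries concerned as $1\pm\delta$.

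Let $\psi_\delta$ be the characteristic function of $W_\delta$, and let $\psi$ be that of the sum of the remaining terms. The inversion formula gives

$$\tfrac12\Delta_\lambda(r)=\frac12-\frac1\pi\int_0^\infty{\rm Im}\big\{\psi_\delta^\beta(\xi)\,\psi(\xi)\big\}\frac{d\xi}\xi.$$

Locally uniformly in $\delta\in(0,1)$, the derivative $\partial_\delta\psi_\delta$ is $O(\min(\xi,\xi^{-4}))$. We may therefore differentiate under the integral. Using $\partial_\delta\psi_\delta^\beta=\beta\,\psi_\delta^{\beta-1}\partial_\delta\psi_\delta$, we obtain

$$\frac12\frac{d\Delta_\lambda(r)}{d\delta}=\beta\,\frac{\partial}{\partial\delta'}\,\mathbb P\{W_{\delta'}+Z_\delta\le0\}\Big|_{\delta'=\delta},\tag{4.5}$$

where $Z_\delta$ is an independent variable with characteristic function $\psi_\delta^{\beta-1}\psi$.

This is where the condition $d\ge2$ enters. For $\beta\ge1$ such a variable exists. It is a sum of independent terms of the form (3.1), of shapes $\beta-1$ and $\beta$, with non-negative coefficients. Terms of shape zero are absent. Conditionally on the gamma variables on the right of (3.1), $Z_\delta$ is Gaussian with non-negative mean. So (4.1) shows that (4.5) is non-negative.

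A transfer lowers $\delta$, and hence cannot increase $\Delta$. It cannot increase $\mathbb E(u-y)_+$ either, for any $y$ and any $d\ge1$, since this quantity is a symmetric convex function of $\lambda$.

It remains to treat infinite sequences $\lambda\succ\tilde\lambda$. Fix $n$. In $\lambda$, delete the entries beyond the $n$th and add their sum to $\lambda_1$. In $\tilde\lambda$, replace the entries beyond the $n$th by finitely many equal entries with the same sum, each at most $\tilde\lambda_n$. The two finite sequences are still ordered by $\succ$.

As $n\to\infty$, their estimators converge in $L^1$ to the original ones. Since $u-ru'$ has no atom, both inequalities pass to the limit. Finally, for variables of equal mean, the inequalities for all functions $(u-y)_+$ imply those for all convex functions. We have reached the following result, of which the second part is classical [6].

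**Theorem 2.** *Let $\lambda\succ\tilde\lambda$. If $d\ge2$, then $\Delta_\lambda(r)\ge\Delta_{\tilde\lambda}(r)$ for every $0<r<1$. For all $d\ge1$, the corresponding estimators satisfy $\mathbb E\Psi(u)\ge\mathbb E\Psi(\tilde u)$ for every convex $\Psi$.*

The proof of the first part applies to gamma variables of any real shape $\beta\ge1$.

### 4.3. The power-law weights for $\alpha\ne2$ and $\epsilon=0$

The product formulas in Section 6.1 of Ref. [3] show that the limit of the estimator $u_\alpha$ as $\epsilon\to0$ has the spectrum

$$\lambda_i(\mu)=\frac{4(\mu+1)}{j_{\mu,i}^2},\qquad\mu=\begin{cases}(\alpha-1)/(2-\alpha),&\alpha<2,\\ 1/(\alpha-2),&\alpha>2.\end{cases}$$

Here $j_{\mu,i}$ is the $i$th positive zero of the Bessel function of order $\mu$. The index $\mu>-1$ grows as $\alpha$ approaches $2$ from either side. Watson's formula [14] states that

$$\frac{d\ln j_{\mu,i}}{d\mu}=2\int_0^\infty K_0(2j_{\mu,i}\sinh t)\,e^{-2\mu t}\,dt.$$

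The modified Bessel function $K_0$ is decreasing, so the right-hand side decreases with $i$. For $\mu'>\mu$, the ratio $\lambda_i(\mu')/\lambda_i(\mu)$ therefore increases with $i$. Both sequences have unit sum, and hence $\lambda(\mu)\succ\lambda(\mu')$.

By Theorem 2, for every $d\ge2$ and every tolerance, $\Delta(r)$ is non-increasing as $\alpha$ approaches $2$ from below or from above.

## 5. Optimisation of the weight for arbitrary $\epsilon$

We now restrict the weight to $[t_0,T]$ and put $L=\ln(1/\epsilon)>0$. By stationarity, we may take $w$ to be a probability measure on $[0,L]$. We shall use the spectral density of $C$ and its primitive,

$$a(k)=\frac1{k^2+1/4},\qquad\phi(k)=\int_0^ka=2\arctan2k.$$

Thus $C(\tau,\sigma)=\int_{-\infty}^\infty a(k)\,e^{ik(\tau-\sigma)}\,dk/2\pi$.

### 5.1. A lower bound for the leading eigenvalues

The idea is to test the covariance operator against an average of plane waves, as in Kröger's bound for Neumann eigenvalues [15].

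Let $\mathcal H$ be the complex Hilbert space of functions on $[0,L]$ with the norm

$$\|f\|^2=\int_0^L\Big(|f'|^2+\tfrac14|f|^2\Big)d\tau+\tfrac12|f(0)|^2+\tfrac12|f(L)|^2.$$

The functions $C_\tau=C(\tau,\cdot)$ satisfy $\langle C_\tau,f\rangle=f(\tau)$, so they span a dense subspace. The operator $A=\int|C_\tau\rangle\langle C_\tau|\,w(d\tau)$ has the same non-zero eigenvalues as the kernel $C$ on $L^2(w)$.

With $e_k(\tau)=e^{ik\tau}$, define

$$\Pi_\kappa=\int_{-\kappa}^\kappa a(k)\,|e_k\rangle\langle e_k|\,\frac{dk}{2\pi}.$$

For a finite sum $f=\sum_jc_jC_{\tau_j}$ we have

$$\langle f,\Pi_\kappa f\rangle=\int_{-\kappa}^\kappa a(k)\Big|\sum_jc_je^{-ik\tau_j}\Big|^2\frac{dk}{2\pi}\le\|f\|^2,$$

because the integral over the whole line equals $\|f\|^2$. Hence $0\le\Pi_\kappa\le1$. Since $\|e_k\|^2=1+L/a(k)$ and $|e_k(\tau)|=1$,

$${\rm tr}\,\Pi_\kappa=\frac{L\kappa+\phi(\kappa)}\pi,\qquad{\rm tr}(\Pi_\kappa A)=\frac{\phi(\kappa)}\pi.$$

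Note that the second trace does not depend on the weight.

For real $x\ge0$, define $k_x\ge0$ by

$$Lk_x+\phi(k_x)=\pi x.\tag{5.1}$$

In an eigenbasis of $A$, the diagonal entries of $\Pi_{k_n}$ lie in $[0,1]$ and add up to $n$. Consequently, every weight on $[t_0,T]$ obeys

$$\lambda_1+\dots+\lambda_n\ge{\rm tr}(\Pi_{k_n}A)=\frac{\phi(k_n)}\pi.\tag{5.2}$$

### 5.2. Comparison with the weight $t^{-2}$

Let $w$ be uniform on $[0,L']$. The eigenvalue equation is then equivalent to

$$-f''+\frac f4=\frac f{\lambda L'},\qquad f'(0)=\frac{f(0)}2,\qquad f'(L')=-\frac{f(L')}2.$$

The solutions are of the form $\sin(k\tau+\arctan2k)$, and the spectrum is

$$\lambda_j^*=\frac{a(k_j')}{L'},\qquad L'k_j'+\phi(k_j')=\pi j,\qquad j=1,2,\dots\tag{5.3}$$

We take $L'=L+4$ and show that, for every $n$,

$$\lambda_1^*+\dots+\lambda_n^*\le\frac{\phi(k_n)}\pi.\tag{5.4}$$

*The case $k_n\ge\pi/4$.* Here $L'k_n+\phi(k_n)=\pi n+4k_n\ge\pi(n+1)$, so that $k'_{n+1}\le k_n$. By (5.3), $k'_{j+1}-k'_j\le\pi/L'$. As $a$ is decreasing, this implies

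$$\lambda_j^*\ge\frac{\phi(k'_{j+1})-\phi(k'_j)}\pi.$$

Summing over $j>n$ and using $\phi(\infty)=\pi$, we get $\sum_{j>n}\lambda_j^*\ge1-\phi(k_n)/\pi$. This is (5.4).

*The case $k_n<\pi/4$.* Here we compare the two sides term by term. Fix $j\le n$. Equation (5.1) gives $dk_x/dx=\pi/(L+a(k_x))$. Therefore

$$\frac{\phi(k_j)-\phi(k_{j-1})}\pi=\int_{j-1}^j\frac{dx}{L'/4+Lk_x^2},\qquad\text{while}\qquad\lambda_j^*=\frac1{L'/4+L'k_j'^2}.$$

By Jensen's inequality, it suffices to prove that

$$L\int_{j-1}^jk_x^2\,dx\le L'k_j'^2.\tag{5.5}$$

Put $s=4/L'\in(0,1)$, so that $L=(1-s)L'$. Since $a\le4$, we have $dk_x/dx\ge\pi/L'\ge sk_j$. Thus $0\le k_x\le k_j[1-s(j-x)]$ on $[j-1,j]$, and

$$L\int_{j-1}^jk_x^2\,dx\le L'k_j^2\Big[(1-s)^2+\tfrac13s^2(1-s)\Big].\tag{5.6}$$

On the other hand, (5.1) and (5.3) give $k_j'<k_j$ and

$$L'(k_j-k_j')+\phi(k_j)-\phi(k_j')=4k_j.$$

On $[0,\pi/4]$ we have $a>1$. Hence

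$$k_j-k_j'\le\frac{4k_j}{L'+1}=k_j\Big(s-\frac{s^2}{4+s}\Big)\le k_j\Big(s-\frac{s^2}5\Big).$$

It follows that

$$L'k_j'^2\ge L'k_j^2\Big[(1-s)^2+\tfrac25s^2(1-s)\Big].\tag{5.7}$$

As $2/5>1/3$, the bounds (5.6) and (5.7) prove (5.5). Summation over $j\le n$ gives (5.4).

Inequalities (5.2) and (5.4) say that $\lambda\succ\lambda^*$. Together with Theorem 2, they give our main result.

**Theorem 3.** *For any $0<t_0<T$, the spectrum of the weight $t^{-2}dt$ on $[t_0,e^4T]$ is flatter than that of every non-negative weight on $[t_0,T]$. Consequently, every such weight satisfies (1.3) for $d\ge2$ and (1.4) for $d\ge1$.*

### 5.3. The size of the factor

We show next that a fixed factor can indeed be gained. In this subsection $\lambda^*$ denotes the spectrum (5.3) with $L'=L+c$, where $c$ is fixed and $L\to\infty$.

*Convex losses.* Take

$$w=\frac{d\tau+2\delta_0+2\delta_L}{L+4},$$

where $\delta_0$ and $\delta_L$ are unit masses at the endpoints. Direct integration gives $\int C(\tau,\sigma)\,w(d\sigma)=4/(L+4)$ for every $\tau\in[0,L]$. Since the kernel is positive, $\lambda_1=4/(L+4)$.

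On the other hand, $k_1'\le\pi/L'$ gives $\lambda_1^*\ge4/(L'+4\pi^2/L')$. If $c<4$, this exceeds $\lambda_1$ for large $L$. Now

$$\mathbb E\,e^{\gamma u}=\prod_i(1-2\gamma\lambda_i/d)^{-d/2}.$$

As $\gamma\uparrow d/(2\lambda_1^*)$, this product stays bounded for $\lambda$ and diverges for $\lambda^*$. So (1.4) fails for an exponential loss when $e^4$ is replaced by any smaller factor.

*Probability of disagreement.* Take

$$w=\frac{d\tau+\delta_0+\delta_L}{L+2}.$$

From $p_2=\iint C^2\,dw\,dw$ we get $2/p_2=L+2$, so this weight attains the minimal variance found in Ref. [3]. For the uniform weight on $[0,L']$, the same formula gives $2/p_2=L+c+1+o(1)$.

The operator $A$ of $w$ is $L/(L+2)$ times that of the uniform weight on $[0,L]$, plus a positive operator of rank two and norm $O(1/L)$. By (5.3) and the interlacing of eigenvalues, both spectra under comparison satisfy

$$L^{n-1}p_n\to\frac1\pi\int_0^\infty a^n\,dk\quad(n\ge2),\qquad\lambda_{\lfloor L\rfloor}\ge\frac{\rm const}L.\tag{5.8}$$

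We expand $U/\sqrt V$ in the variables $U/d-1$ and $V/(dp_2)-1$. These are centred Gaussian quadratic forms of variance $O(1/L)$, so their norms of every fixed order are $O(L^{-1/2})$. By (5.8), $V/(dp_2)$ is at least a constant times the average of $\lfloor L\rfloor$ of the $\chi_i$. Its negative moments of any fixed order are thus bounded for large $L$. Taylor's formula now gives

$$P(1/2)=\sqrt{\frac{2d}{\pi p_2}}\left[1-\frac{p_3}{dp_2}+\frac{3p_4}{4dp_2^2}+O(L^{-3/2})\right].$$

By (5.8), the brackets for the two weights differ by $o(1/L)$. The ratio of the two values of $P(1/2)$ is therefore

$$1+\frac{1-c}{2L}+o(1/L).$$

For $c<1$ and large $L$, the weight $w$ has the higher peak, and hence the smaller $\Delta(r)$ for $r$ close to $1$. So $e^4$ cannot be replaced in (1.3) by a factor smaller than $e$.

### 5.4. Asymptotic behaviour of the bound for small $\epsilon$

By (5.3), $(j-1)\pi<L'k_j'<j\pi$. A comparison with Riemann sums gives, for $y<1$ and $L'\to\infty$,

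$$\frac1{L'}\ln\mathbb E\,e^{ydL'u^*/8}\to-\frac d{2\pi}\int_0^\infty\ln\Big(1-\frac{y\,a(k)}4\Big)dk=\frac d4\Big(1-\sqrt{1-y}\Big).$$

For the difference $ru'-u$ of two such estimators, the corresponding limit is

$$\frac d4\Big(2-\sqrt{1-ry}-\sqrt{1+y}\Big),\qquad-1<y<\frac1r.$$

This function is smooth and strictly convex, with its minimum at the interior point $y=1/r-1>0$. By the Gärtner–Ellis theorem [16], the minimal value is the limit of $\ln\Delta^*(r)/L'$.

Theorem 3 bounds all weights on $[t_0,T]$ from below, and the weight $t^{-2}$ on $[t_0,T]$ has the same exponent. Thus, for $d\ge2$ and fixed $r$,

$$\inf_m\Delta(r)=\epsilon^{\,\zeta(r)+o(1)},\qquad\zeta(r)=\frac{d\,(1-\sqrt r)^2}{4\sqrt r}.\tag{5.9}$$

For a discrepancy by a factor two, the exponent is only about $0.061$ in two dimensions and $0.091$ in three.

## 6. The shape of the distribution $P(\omega)$

### 6.1. Systems with $d\ge2$

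For $d\ge2$ each $\chi_i$ has a log-concave density. So does $u$, since log-concavity is preserved by convolutions and weak limits. If $g$ denotes the density of $u$, then

$$P(\omega)=\int_0^\infty s\,g(s\omega)\,g(s(1-\omega))\,ds.$$

Ball's theorem [17] states that, for an integrable log-concave function $F$ on $\mathbb R^2$ with $F(0)>0$, the map $\mathbf x\mapsto(\int_0^\infty sF(s\mathbf x)\,ds)^{-1/2}$ is convex. We apply it to $F(x_1,x_2)=g_n(x_1)g_n(x_2)$, where $g_n(x)=\sup_yg(y)e^{-n|x-y|}$. These functions are positive and log-concave, and decrease to $g$ almost everywhere.

In the limit we find that $P(\omega)^{-1/2}$ is convex. By symmetry, $P(\omega)$ is unimodal about $1/2$ for every weight.

The height of the peak also controls the variance. By Jensen's inequality,

$$V^{-1/2}\le p_2^{-3/2}\sum_i\lambda_i^2\chi_i^{-1/2}.$$

Since $\mathbb E\chi_i^{1/2}=(d-1)\,\mathbb E\chi_i^{-1/2}$, we have $\mathbb E\{U\chi_i^{-1/2}\}\le d\,\mathbb E\chi_i^{-1/2}$. Equation (3.3) then yields

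$$P(1/2)\le\sqrt{\frac{2d}\pi}\;\frac{\Gamma((d-1)/2)}{\Gamma(d/2)}\;\frac1{\sqrt{{\rm Var}(u)}}.\tag{6.1}$$

### 6.2. One-dimensional systems

For $d=1$, both properties fail, and so does the ordering of Section 4. Consider the spectrum proportional to

$$\Big(1,\frac\eta M,\dots,\frac\eta M\Big),\tag{6.2}$$

with $M\ge2$ small entries and $0<\eta<1$. The normalisation does not affect $R$, and we omit it in $U$ and $V$.

As $M\to\infty$, we have $U\to\chi_1+\eta$ and $V\to\chi_1$ almost surely. For $d=1$, $\mathbb E\chi_1^{-1/2}=\infty$. Fatou's lemma therefore gives

$$P(1/2)\to\infty,\qquad\text{although}\qquad{\rm Var}(u)\ge\frac2{(1+\eta)^2}.\tag{6.3}$$

For small $\eta$ this variance is close to $2$, the largest possible value.

*Three peaks.* As $\eta\to0$, $R\to\chi_1$ in probability, uniformly in $M$. For $z\ne0$, the function $\sqrt R\,e^{-Rz^2/2}$ is bounded and uniformly continuous. By (3.3), at each fixed $\omega\ne1/2$ the density tends to $1/(\pi\sqrt{\omega(1-\omega)})$, uniformly in $M$.

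Choose $\eta$ so small that $P(0.1)>P(0.4)$ for all $M$. These values are bounded in $M$, so by (6.3) we can then choose $M$ with $P(1/2)>P(0.1)$.

The density also vanishes at the endpoints. Indeed, $\sqrt R\,e^{-Rz^2/2}\le|z|^{-1}e^{-Rz^2/4}$, and (3.4) gives $R\ge(\lambda_3/\lambda_1)(\chi_1+\chi_2+\chi_3)$. Hence $P(\omega)=O(1/|z|)$ as $|z|\to\infty$. It follows that $P(\omega)$ has a local maximum in each of the intervals $(0,0.4)$, $(0.4,0.6)$ and $(0.6,1)$.

*Failure of the ordering.* Split the first entry of (6.2) into two entries $1/2$. The new spectrum is flatter. For it, $V\ge(\chi_1+\chi_2)/4$ and $\mathbb E(\chi_1+\chi_2)^{\pm1/2}=\sqrt{\pi/2}$, so that

$$P(1/2)\le1+2\eta\qquad\text{for all }M.$$

By (6.3), when $M$ is large the flatter spectrum has the strictly larger $\Delta(r)$ for $r$ close to $1$.

*Realisation by weights.* By (3.3), (3.5) and dominated convergence, $P(\omega)$ and $\Delta(r)$ depend continuously on a spectrum of fixed finite length. The strict inequalities above therefore persist for the weights with widely separated atoms described in Section 2. To preserve the relation $\succ$ as well, first mix the flatter spectrum with a small multiple of the constant sequence of length $M+2$. This makes the inequalities between the first $M+1$ partial sums strict.

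**Theorem 4.** *Let $d=1$. There are non-negative weights with finitely many atoms for which, simultaneously, $P(\omega)$ has at least three peaks, $P(1/2)$ is arbitrarily large, and ${\rm Var}(u)$ is arbitrarily close to $2$. There are also two such weights with $\lambda\succ\tilde\lambda$ and $\Delta_\lambda(r)<\Delta_{\tilde\lambda}(r)$ for some $r$.*

## 7. Conclusions

We have bounded what can be gained by changing the weight in a least-squares fit of $\mathbf B_t^2$. For $d\ge2$, no non-negative weight on $[t_0,T]$ makes two independent estimates agree more often, at any tolerance, than the weight $t^{-2}$ on $[t_0,e^4T]$. For convex losses the same comparison holds in every dimension, with $e^4$ as the optimal factor. The exponent $\alpha=2$, which Ref. [3] singled out by its ergodicity, is thus optimal for all these criteria at once, up to a fixed factor in observation time.

In one dimension, a flatter spectrum can make agreement less likely. A tall central peak of $P(\omega)$ then gives no guarantee that the variance is small.

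Two questions remain open. We have not determined the best factor in (1.3) within the interval $[e,e^4]$. We also do not know whether (1.3) itself holds for $d=1$, since Theorem 4 rules out only the ordering used to prove it.
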